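# Variable Selection Beyond the Root-n Rate in Heteroscedastic Single Index Quantile Regression with a Vanishing Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single index quantile regression with bounded covariates, a bounded number of relevant variables, and an unknown link of known Hölder smoothness $s\ge 3/2$. Suppose that, for small $t$, most errors are at most $t$ on a region of probability at least of order $t^\alpha$. The regions are unknown members of a given class of limited complexity, and the covariates must be non-degenerate on them. Under identification and signal conditions, we construct an estimator that selects the relevant variables and has error $n^{-\kappa+o(1)}$, where
$$\kappa=\frac{s+1/(1+2\alpha)}{1+s\alpha}.$$
The number of covariates may be $\exp(n^{o(1)})$. Whenever $\kappa>1/2$, this exponent is minimax optimal, even if the relevant variables are known. When the error density is bounded, the estimator agrees on the relevant variables with any given root-$n$ estimator, with probability tending to one, and so keeps the classical oracle property. No efficient algorithm is claimed.

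**Outline**

1. Introduction
2. Single Index Quantile Regression: The Proposed Estimator; Main Results
3. Numerical Studies
4. Conclusions

The proofs follow the references.

## 1 Introduction

Quantile regression suits heteroscedastic data because it restricts only one conditional quantile $Q_\tau(Y|x)$. The spread of $Y$ may change freely with $x$.

**Possible models.**

- A *linear* quantile function is easy to estimate but may be wrong.
- An *unrestricted* one cannot be estimated well with many covariates.
- The *single index* model (SIQR), $Q_\tau(Y|x)=g(\beta^\top x)$, lies between the two (Wu, Yu and Yu, 2010; Kong and Xia, 2012; Ma and He, 2016).

**Variable selection.** Let $\beta_1=1$ and let $S$ be the support of $\beta$. In fixed dimension, Christou and Akritas (2016, 2018) prove an oracle property for a two-step SCAD estimator $\tilde\beta$. It vanishes outside $S$ with probability tending to one, and
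$$\sqrt n(\tilde\beta-\beta)_{S\setminus\{1\}}\xrightarrow{d}N\big(0,\tau(1-\tau)\mathbb V^{-1}\Sigma\mathbb V^{-1}\big).\tag{1}$$
Here $\Sigma=E[g'(\beta^\top X)^2\tilde X\tilde X^\top]$, where $\tilde X$ is $X_{S\setminus\{1\}}$ centred given $\beta^\top X$. The matrix $\mathbb V$ is the same expectation weighted by the conditional error density $f(0|X)$.

Alkenani and Yu (2013) use LASSO penalties, Zhang, Lian and Yu (2020) treat ultra-high dimension, and Luo, Baek and Ma (to appear) construct locally efficient estimators. The rates in this line of work are at best root-$n$.

**Vanishing scale.** Common scale functions, such as $|\gamma_0+\gamma^\top x|$ and its square, can reach zero. Then $f(0|X)$ is unbounded and need not be integrable. Non-standard rates caused by infinite densities or very small variances are known for *linear* models (Knight, 1998; Cho, Han and Phillips, 2009; Baby et al., 2023; Compton and Schramm, 2026). With an unknown link, a single precise observation may only tell us about $g$. We know of no earlier minimax rate for this situation under a quantile restriction.

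**Contribution.** Under the assumptions of Section 2.2 we strengthen the oracle property as follows.

- Any estimator can be corrected so that, with probability tending to one, it selects $S$ and no coordinate becomes less accurate. If the error density is bounded, (1) is preserved.
- If the scale vanishes with exponent $\alpha$, the corrected estimator has rate $n^{-\kappa+o(1)}$, without knowing $\alpha$. For $s=2$, the exponent is $7/9$ for $\alpha=1$ (a linear scale) and $5/4$ for $\alpha=1/2$ (a quadratic scale).
- If the low-noise regions are non-degenerate in all sparse directions, coefficients of that same order are detected.
- Both exponents are optimal whenever $\kappa>1/2$.

**Ideas used from earlier work.** Confidence sets based on residual signs appear in Dümbgen and Johns (2004) and Chernozhukov, Hansen and Jansson (2009). Davies, Kovac and Meise (2009) choose the simplest member of a confidence set. Our pair test uses the bound on differences of quantile-restricted errors in Rosen (2012). Comparing observations with nearly equal index goes back at least to Ahn and Powell (1993). Lower bounds that perturb two nuisance functions jointly appear in Robins et al. (2009).

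## 2 Single Index Quantile Regression

The observations $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$, where $X\in[-1,1]^d$, $d\ge2$, and
$$Y=g(U)+\epsilon,\qquad U=\beta^\top X,\qquad P(\epsilon\le0|X)\ge\tau,\quad P(\epsilon\ge0|X)\ge1-\tau .$$
We normalise by $\beta_1=1$ and put $p=\tau(1-\tau)$, with $\tau\in(0,1)$ fixed. Both $d$ and the law of $(Y,X)$ may depend on $n$.

**Sparsity assumption.** The set $S=\{j:\beta_j\ne0\}$ has at most $k$ elements, for a fixed known $k$. Write $\beta_{\min}=\min_{j\in S}|\beta_j|$.

Fix $s\ge3/2$ and let $\ell=\lceil s\rceil-1$. The class $H(s,L)$ consists of the functions on $\mathbb R$ whose derivatives of orders $1,\dots,\ell$ are bounded by $L$ and whose $\ell$th derivative is $(s-\ell)$-Hölder with constant $L$.

### 2.1 The Proposed Estimator

Let $\mathcal C$ be a class of Borel sets that contains $\mathbb R^d$ and picks out at most $((m+1)d)^V$ subsets of any $m$ points. Put
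$$D=(V+30k)\log((n+1)d),\qquad N=n/D,\qquad L=\log n .$$

The *default class* consists of intersections of at most $r=\lceil\log n\rceil$ sets $\{P\ge0\}$, where each polynomial $P$ has degree at most $r$ and at most $r$ monomials. By Sauer's lemma, $V=2r^3$ is admissible. Then $D$ is at most $\log d$ times a power of $\log n$.

**The tests.** A *sparse half-space* is a set $\{x:a^\top x\ge c\}$, where $a$ has at most $2k$ nonzero entries ($a=0$ is allowed).

- A *test set* $A$ is the intersection of a member of $\mathcal C$ with four sparse half-spaces. Let $n_A=\#\{i:X_i\in A\}$.
- A test set $A$ and three sparse half-spaces define a directed graph. Its edges are the pairs $(i,j)$, $i\ne j$, with $X_i,X_j\in A$ and $X_i-X_j$ in all three half-spaces. In each such graph, take the lexicographically first largest set of vertex-disjoint edges. We call it a *test matching*.

A *candidate* is a pair $(b,G)$ with $G\in H(s,L)$, $b_1=1$, $\|b\|_\infty\le L$, and at most $k$ nonzero entries in $b$. Its residuals are $r_i=Y_i-G(b^\top X_i)$. It is *accepted* if, for every test set $A$,
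$$\begin{aligned}\#\{i:X_i\in A,\ r_i\le0\}&\ge\tau n_A-2\sqrt{n_AD},\\ \#\{i:X_i\in A,\ r_i\ge0\}&\ge(1-\tau)n_A-2\sqrt{n_AD},\end{aligned}\tag{2}$$
and, for every test matching $\mathcal M$ with $m$ edges,
$$\#\{(i,j)\in\mathcal M:r_i\ge r_j\}\ge pm-2\sqrt{mD}.\tag{3}$$
Let $\mathcal B$ be the set of vectors $b$ that occur in accepted candidates.

**Step 1 (selection).** Let $\hat S$ be the support of a sparsest element of $\mathcal B$.

**Step 2 (estimation).** Let $\underline b_j$ and $\overline b_j$ be the infimum and supremum of $b_j$ over the elements of $\mathcal B$ supported in $\hat S$. Take any starting estimator $\tilde\beta$ and define
$$\hat\beta_j=\operatorname{median}(\underline b_j,\tilde\beta_j,\overline b_j).$$
If $\mathcal B$ is empty, let $\hat\beta=\tilde\beta$ and let $\hat S$ be its support.

**Remark.** Variables removed in Step 1 still enter the tests through $\mathcal C$. They do not affect the quantile, but they can show where the noise is small.

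### 2.2 Main Results

Fix $c_0\in(0,1)$, $C_0<\infty$ and $\alpha>0$. Let $\mathcal V$ be the set of unit vectors $v$ with $v_1=0$ and at most $2k$ nonzero entries. Let $\mathcal V_S$ consist of those supported in $S$. In all upper bounds we assume $D\le n^{1-c_0}$.

**A1.** $g\in H(s,C_0)$ and $\|\beta\|_\infty\le C_0$. On some closed interval $I$ of length $c_0$, $|g'|\ge c_0$.

**A2.** For $0<u\le c_0$,
$$P(\epsilon\ge u|X)\le1-\tau-c_0u,\qquad P(\epsilon\le-u|X)\le\tau-c_0u.$$
For each $v\in\mathcal V$ there is a closed interval $I_v$ of length $c_0$ such that the law of $(U,v^\top X)$ dominates $c_0$ times Lebesgue measure on $I\times I_v$.

**B (vanishing scale).** For each $t\in(0,c_0]$ there is $C_t\in\mathcal C$ such that:

1. $P(|\epsilon|>t\mid X)\le p/4$ on $\{X\in C_t\}$;
2. $P(X\in C_t,U\in J)\ge c_0t^\alpha|J|$ for every interval $J\subset I$;
3. $\operatorname{Var}(v^\top X\mid U,X\in C_t)\ge c_0$ on $\{U\in I\}$, for every $v\in\mathcal V_S$.

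**B⁺** is B with $\mathcal V$ in place of $\mathcal V_S$.

These assumptions do not require an error density, error moments, symmetry, or smoothness of the design. Constants $c,C$ below depend only on the fixed quantities. The law may vary arbitrarily with $n$, so the results are uniform over the laws satisfying the assumptions.

**Theorem 1 (Model Selection Consistency).** Assume A1 and A2. There is $C$ such that $P(\hat S=S)\to1$ if either

- (a) $\beta_{\min}\ge L^CN^{-1/4}$, or
- (b) B⁺ holds and $\beta_{\min}\ge L^CN^{-\kappa}$.

Condition (a) holds for fixed coefficients. The theorem rests on two propositions.

**Proposition 1.** Under A1 and A2, with probability tending to one, every accepted candidate satisfies
$$\|b-\beta\|_2+\sup_I|G-g|\le L^CN^{-1/4}.$$

**Proposition 2.** Under A1, A2 and B, with probability tending to one, every accepted candidate with $b$ supported in $S$ satisfies
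$$\sup_I|G-g|\le L^CN^{-s/(1+s\alpha)},\qquad\|b-\beta\|_2\le L^CN^{-\kappa}.$$
Under B⁺ this holds for every accepted candidate.

**Theorem 2 (Oracle Property).** Assume A1, A2, and (a) or (b) of Theorem 1. For any starting estimator, each of the following holds with probability tending to one.

1. **Sparsity.** The support of $\hat\beta$ is $S$.
2. **Dominance.** For all $j$, $\beta_j\in[\underline b_j,\overline b_j]$ and $|\hat\beta_j-\beta_j|\le|\tilde\beta_j-\beta_j|$.
3. **Asymptotic normality.** Suppose that $\epsilon$ has a conditional density bounded by $C_0$ on $[-c_0,c_0]$, and that $\tilde\beta_S-\beta_S=O_P(n^{-1/2})$. Then $\hat\beta_S=\tilde\beta_S$. In particular, if $\tilde\beta$ satisfies (1), so does $\hat\beta$.
4. **Fast rate.** If B holds, then
$$\|\hat\beta-\beta\|_2+\max_j(\overline b_j-\underline b_j)\le(\log n)^C(D/n)^{\kappa}.$$

When $D=n^{o(1)}$, the next theorem shows that the exponents in Theorems 1(b) and 2(4) are exact whenever they beat root-$n$.

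**Theorem 3 (Optimality).** Let $d\ge3$ and $k\ge2$, and let $\mathcal C$ contain the sets $\{x:x_3^2\ge y\}$, as the default class does. Suppose $\kappa>1/2$. Fix $b\in[0,1/2]$ and $\eta>0$, and put $\delta=n^{-\kappa-\eta}$.

For suitable $c_0,C_0$, not depending on $\eta$, and all large $n$, there are two priors on laws satisfying A1, A2 and B⁺ such that:

- under the first, $\beta=(1,b,0,\dots,0)$;
- under the second, $\beta=(1,b+\delta,0,\dots,0)$;
- the total variation distance between the two laws of the sample tends to zero.

If $\alpha\le1$, all these laws can be given the same design, the same scale $\sigma(x)=(1-x_3^2)^{1/\alpha}$, and error densities satisfying
$$\frac{c}{\sigma(x)}1\{|u|\le\sigma(x)\}\le f(u|x)\le\frac{C}{\sigma(x)}e^{-|u|/\sigma(x)}.\tag{4}$$
If $\alpha\le1/2$, the errors can moreover be normal with standard deviation $\sigma(x)$.

**Comments.**

- Take $b=1/2$. Any estimator, even one that knows $S$, errs by at least $\delta/2$ with worst-case probability at least $1/2-o(1)$.
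- Take $b=0$. No method selects consistently at signal strength $n^{-\kappa-\eta}$.
- The exponent $\kappa$ decreases continuously in $\alpha$ and equals $1/2$ at a point $\alpha_s\in(1,2)$. The model classes grow with $\alpha$, and $c_0,C_0$ in Theorem 3 can be taken the same for $1\le\alpha<\alpha_s$. Hence, under these assumptions, a uniform polynomial gain over root-$n$ is possible exactly when $\alpha<\alpha_s$.

## 3 Numerical Studies

This section checks the assumptions in examples and evaluates the exponent. It reports no simulations.

**Example 1.** Fix $d$ and consider
$$Y=g(\beta^\top X)+|P(X)|^{1/\alpha}e,$$
where $P$ is an unknown polynomial and $g\in H(s,C_0)$. The error $e$ is independent of $X$, has $\tau$th quantile zero, and has a density bounded below near zero.

Suppose that $X$ has a positive continuous density near an interior point $x_0$ at which
$$g'(\beta^\top x_0)\ne0,\qquad P(x_0)=0,\qquad\partial_jP(x_0)\ne0\ \text{ for some }j\notin S.$$
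Then A1 and A2 hold. The functions $\beta^\top x$, $P(x)$ and $x_l$, $l\notin\{1,j\}$, are local coordinates at $x_0$. Let $C_t$ be a small box in these coordinates, with fixed sides except for $|P|\le ct^\alpha$. It belongs to the default class for large $n$ and satisfies B.

| | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=3/2$ | $\alpha_s$ |
|---|---|---|---|---|---|
| $s=2$ | 16/9 | 5/4 | 7/9 | 9/16 | 1.72 |
| $s=4$ | 7/3 | 3/2 | 13/15 | 17/28 | 1.86 |

*Table 1: the exponent $\kappa$, and the value $\alpha_s$ at which it equals $1/2$.*

**Example 2.** The heteroscedastic simulation model of Christou and Akritas (2016) is
$$Y=\sin\{2\pi(X_1+2X_2)\}+\tfrac14(1+X_1+X_2+X_3)^2e,$$
with exponential $e$. Their covariates lie in $[0,1]^5$, where the scale does not vanish. Take instead $X$ uniform on $[-1,1]^5$, and centre $e$ at its $\tau$th quantile. Example 1 applies with $\alpha=1/2$, $j=3$ and $x_0=(-1/2,0,-1/2,0,0)$. The procedure with $s=2$ has error $n^{-5/4}$ up to logarithms.

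## 4 Conclusions

- With a bounded error density, the correction preserves the classical oracle property. It gives no gain in variance there.
- Under A1, A2 and B, with $D=n^{o(1)}$ and $\kappa>1/2$, the optimal exponent for estimation is $\kappa$. Under B⁺ it is also the optimal exponent for selection.
- In the fast regime we obtain confidence intervals whose length has the optimal exponent, but no limit law.
- Sharp logarithmic factors, growing $k$, unknown $s$, and efficient computation are not addressed.

## Appendix: Proofs

We write $x\preceq y$ for $x\le L^Cy$, and "whp" for "with probability tending to one". Throughout, $n$ is large, and outer probabilities are used where necessary.

### A.1 Concentration

By Sauer's lemma, sparse half-spaces pick out at most $d^{2k}(m+1)^{2k+1}$ subsets of $m$ points. Apply this to the $n$ covariate vectors and to their differences. There are then at most $e^D$ distinct test sets on the sample and at most $e^D$ test matchings. Both families depend only on the design.

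**Lemma 1.** Suppose that the residual $r$ of a non-random candidate satisfies $P(r\le0|X)\ge\tau-\gamma$ and $P(r\ge0|X)\ge1-\tau-\gamma$, where $0\le\gamma\le\min(p,N^{-1/2})$. Then the candidate is accepted with probability at least $1-3e^{-D}$. In particular, $(\beta,g)$ is accepted whp.

*Proof.* Condition on the design. For $i\ne j$,
$$P(r_i\ge r_j)\ge P(r_i\ge0)P(r_j\le0)\ge p-\gamma.$$
Each count in (2) and (3) is a sum of some number $m\le n$ of independent indicators. By Hoeffding's inequality, it falls more than $\sqrt{mD}$ below its mean with probability at most $e^{-2D}$. Since $\gamma m\le\sqrt{mD}$, a union bound completes the proof. ∎

**Lemma 2.** Let $R\subset\mathbb R$ be a non-random Borel set. The following hold whp.

1. Every test set with $P(X\in A)\ge48/N$ has $n_A\ge nP(X\in A)/2$.
2. For every test set, $\#\{i:X_i\in A,\epsilon_i\in R\}$ exceeds its mean given the design by at most $\sqrt{n_AD}$.
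3. For every test matching with $m$ edges, the number of edges with an endpoint whose error lies in $R$ exceeds its conditional mean by at most $\sqrt{mD}$.

*Proof.* Parts 2 and 3 follow as in Lemma 1. For part 1 we use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993):
$$P\Big(\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>y\Big)\le4\,\mathbb S(2n)\,e^{-ny^2/4}.$$
Here $P_n$ is the empirical measure and $\mathbb S(2n)$ is the largest number of subsets picked out of $2n$ points. In our case $\mathbb S(2n)\le e^{2D}$. Take $y^2=12/N$. ∎

For a candidate, write
$$b-\beta=\rho v,\qquad e=G-g,\qquad M=\sup_I|e|,\qquad\Delta(x)=G(b^\top x)-g(\beta^\top x),$$
where $\rho=\|b-\beta\|_2\preceq1$ and $v\in\mathcal V$ (arbitrary if $\rho=0$). Then $r_i=\epsilon_i-\Delta(X_i)$ and $|v^\top X|\le\sqrt{2k}$. None of the events used below depends on the candidate.

### A.2 Proof of Proposition 1

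Let $h=N^{-1/4}$. For a square $Q\subset I\times I_v$ of side $h$, the set $A=\{x:(\beta^\top x,v^\top x)\in Q\}$ is a test set. By A2 and Lemma 2, $n_A\ge c_0nh^2/2$, so $\sqrt{D/n_A}\le Ch$.

Suppose that $\Delta(X_i)\ge C_1h$ at every sample point of $A$. Then $r_i\ge0$ implies $\epsilon_i\ge C_1h$. By A2 and Lemma 2, the second count in (2) is at most
$$(1-\tau-c_0C_1h)n_A+\sqrt{n_AD}.$$
For a large constant $C_1$, this contradicts (2). In the same way, $\Delta\le-C_1h$ cannot hold at every sample point of $A$.

The oscillation of $G(u+\rho z)-g(u)$ over $Q$ is $\preceq h$. Therefore
$$|G(u+\rho z)-g(u)|\preceq h\quad\text{on }I\times I_v.\tag{5}$$
Let $u$ be the left endpoint of $I$, let $z$ be the right endpoint of $I_v$, and put $y=c_0/(1+\rho)$. The points $(u,z)$ and $(u+\rho y,z-y)$ lie in $I\times I_v$ and give $G$ the same argument. Hence
$$c_0\rho y\le|g(u+\rho y)-g(u)|\preceq h.$$
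So $\rho\preceq h$, and (5) gives $M\preceq h$. ∎

### A.3 Proof of Proposition 2

Put
$$K=N^{1/(1+s\alpha)},\qquad a=K^{-s},\qquad t=aK^{-1/(1+2\alpha)}=N^{-\kappa},\qquad h=\frac{L^2t}{aK}.$$
Direct calculation gives
$$Na^\alpha=K,\qquad N^2t^{2\alpha}h=L^2,\qquad ha^{1-1/s}=L^2t,\qquad h^s\preceq t.\tag{6}$$
By Proposition 1, $\rho$ and $M$ are at most a negative power of $n$ for all accepted candidates.

On a subinterval of $I$ of length $y$, the function $e$ is within $CLy^s$ of its Taylor polynomial at any point of that subinterval. Markov's inequality for polynomials then gives $\sup_I|e'|\le C(M/y+Ly^{s-1})$. Taking $y=M^{1/s}$ yields
$$\sup_I|e'|\preceq M^{1-1/s},\tag{7}$$
which is trivial if $M=0$.

**Step 1: the sign tests control the link.** Let $J\subset I$ be an interval of length $C_1/K$ that contains a maximiser of $|e|$. Put $A=C_a\cap\{x:\beta^\top x\in J\}$. By B, (6) and Lemma 2, $n_A\ge c_0C_1D/2$ for a large constant $C_1$.

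If $\Delta>a$ at every sample point of $A$, the second count in (2) is at most $pn_A/4+\sqrt{n_AD}$. Since $1-\tau\ge p$, this contradicts (2) when $C_1$ is large. Thus some sample point of $A$ has $\Delta\le a$. Similarly, some sample point has $\Delta\ge-a$.

Also $|\Delta(X_i)-e(U_i)|\preceq\rho$. With (7), we obtain $M\preceq a+\rho+K^{-1}M^{1-1/s}$. Since $K^{-s}=a$, it follows that
$$M\preceq a+\rho.\tag{8}$$

**Step 2: there are enough close, precise pairs.** Let $I'$ be the middle half of $I$. Fix $v_0\in\mathcal V_S$, or $v_0\in\mathcal V$ under B⁺. Choose $H\asymp1/h$ disjoint intervals $J\subset I'$ of length $h$.

Given $\{X\in C_t,U\in J\}$, the centred version $\xi$ of $v_0^\top X$ has variance at least $c_0$ and is bounded by $R=2\sqrt{2k}$. So $E\xi_+=E\xi_-\ge c_0/(2R)$. With $c_1=c_0/(4R)$, each of the events $\{\xi\ge c_1\}$ and $\{\xi\le-c_1\}$ has conditional probability at least $c_1/R$.

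By independent thinning, choose sub-events $E_J^+$ and $E_J^-$ of these, all with the same unconditional probability $\pi=ct^\alpha h$.

Form $\lfloor DL\rfloor$ disjoint groups of observations, each with two halves of size $n'=\lfloor N/(2L)\rfloor$. In one group, let $W$ count the pairs $(i,j)$, with $i$ in the first half and $j$ in the second, such that $E_J^+$ holds for $i$ and $E_J^-$ holds for $j$, for some $J$. By (6),
$$EW=n'^2H\pi^2\asymp1,\qquad EW^2\le EW\,(1+2n'\pi+EW),\qquad n'\pi=(EW/H)^{1/2}\to0.$$
Hence $P(W>0)\ge(EW)^2/EW^2\ge c$. The groups are independent, so at least $c'DL$ of them contain such a pair, except with probability $e^{-c''DL}$.

On that event, the test matching of the graph
$$X_i,X_j\in C_t,\qquad U_i,U_j\in I',\qquad|U_i-U_j|\le h,\qquad v_0^\top(X_i-X_j)\ge2c_1\tag{9}$$
has $m\ge c'DL$ edges. The directions under consideration have a $(c_1/2)$-net in the $\ell_1$ norm with at most $Cd^{2k}\le Ce^D$ elements. So whp this holds for all $v_0$ in the net.

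**Step 3: the pair tests control the index.** Assume $\rho>0$. Suppose that $g'\ge c_0$ on $I$, and take $v_0$ in the net close to $v$. (If $g'\le-c_0$, take it close to $-v$; the bounds below are unchanged.) By (7), $G'\ge c_0/2$ on $I$.

In the matching of (9), at most $pm/2+\sqrt{mD}$ edges have an endpoint with $|\epsilon|>t$, by B and Lemma 2. Since $m/D\to\infty$, condition (3) leaves an edge with $r_i\ge r_j$ and $|\epsilon_i|,|\epsilon_j|\le t$. For this edge, $\Delta(X_i)-\Delta(X_j)\le2t$.

Put $z_i=\rho v^\top X_i$, so that $z_i-z_j\ge c_1\rho$. We have
$$\Delta(X_i)-\Delta(X_j)=\{G(U_i+z_i)-G(U_i+z_j)\}+\int_{U_j}^{U_i}\{G'(u+z_j)-g'(u)\}\,du .$$
All arguments lie in $I$. The first term is at least $c_0c_1\rho/2$. By (7) and (8), the integrand is bounded in absolute value by
$$\sup_I|e'|+C\rho^{\min(s-1,1)}\preceq(a+\rho)^{1-1/s}.$$
Using (6), we get $\rho\preceq t+h\rho^{1-1/s}$. Hence $\rho\preceq t+h^s\preceq t$. Finally, (8) gives $M\preceq a$. ∎

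### A.4 Proofs of Theorems 1 and 2

By Lemma 1, $\beta\in\mathcal B$ whp. By Proposition 1 in case (a), or Proposition 2 in case (b), whp every $b\in\mathcal B$ has $\|b-\beta\|_2\le\beta_{\min}/2$, provided the constant in Theorem 1 is large enough. Every support occurring in $\mathcal B$ then contains $S$, so a sparsest element has support $S$. This proves Theorem 1.

On the same event, $[\underline b_j,\overline b_j]$ contains $\beta_j$. It equals $\{0\}$ for $j\notin S$ and excludes zero for $j\in S$. Projection on an interval containing $\beta_j$ cannot increase the distance to $\beta_j$. This proves parts 1 and 2 of Theorem 2. Part 4 follows from Proposition 2.

For part 3, fix $T>0$. Define $b^\pm$ by adding $\pm Tn^{-1/2}$ to each $\beta_j$, $j\in S\setminus\{1\}$. The density bound shows that $(b^\pm,g)$ satisfy Lemma 1 with $\gamma=CTn^{-1/2}\le N^{-1/2}$. So whp
$$[\beta_j-Tn^{-1/2},\ \beta_j+Tn^{-1/2}]\subset[\underline b_j,\overline b_j],\qquad j\in S\setminus\{1\}.$$
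The first coordinate of both estimators is $1$ by the normalisation. Therefore
$$\limsup_nP(\hat\beta_S\ne\tilde\beta_S)\le\limsup_nP(\|\tilde\beta_S-\beta_S\|_\infty>Tn^{-1/2}).$$
Let $T\to\infty$. ∎

### A.5 Proof of Theorem 3

The condition $\kappa>1/2$ implies $\alpha<2$. The auxiliary symbols of A.1–A.3 are redefined in this section.

**Design.** Put $U=X_1+bX_2$. In the *base design*, $U,X_2,\dots,X_d$ are independent, $U$ is uniform on $[-1/2,1/2]$, and the others are uniform on $[-1,1]$. Let $\sigma=(1-X_3^2)^{1/\alpha}$. Then $P(\sigma\le t)\asymp t^\alpha$ for $t\le1$.

Take $I\subset[-1/4,1/4]$ and $C_t=\{x:C\sigma(x)\le t\}$. For either index vector, the design conditions in A2 and B⁺ hold. Indeed, given $\beta^\top X\in I$ and $X\in C_t$, the coordinates $X_2,\dots,X_d$ are independent of each other and of the index, and have variances at least $1/3$. The conditions also hold for any design whose density relative to the base design lies between two positive constants.

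**Parameters.** For a small $\eta'>0$, put
$$K=n^{(1+\eta')/(1+s\alpha)},\qquad a=K^{-s}/L,\qquad\rho=\delta/a,\qquad\lambda=na^\alpha L^2/K .$$
Choose $\eta'$ small enough and $q\in(2\alpha,1+2\alpha)$ close enough to $1+2\alpha$ that
$$K\rho^q\le1,\qquad\lambda\le n^{-\eta'}L^2.\tag{10}$$
Fix an integer $J$ such that $K\lambda^{J+1}\to0$.

**Random link.** Let $\psi$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. With independent standard normal $\theta_{lm}$, define
$$\xi(u)=a\sum_{|l|\le K+1}\sum_{m=0}^J\theta_{lm}(Ku-l)^m\psi(Ku-l).$$
Whp $\max|\theta_{lm}|\le C\sqrt L$. On this event, $\xi\in H(s,o(1))$ and $|\xi'|\le K^{1-s}$, so $u+\xi(u)$ satisfies A1.

Let $d_i(\theta)$ be $\xi(U_i+\delta X_{i2})-\xi(U_i)$, clipped to $[-\delta K^{1-s},\delta K^{1-s}]$. The clipping has no effect on the event above. As a function of $\theta$, $d_i$ is Lipschitz with constant $C\delta aK\le\delta K^{1-s}$.

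We compute with unconditioned Gaussian priors and clipped increments. Conditioning the priors on events that hold whp changes total variation distances by $o(1)$.

**A lemma on hidden shifts.** In each construction below, observation $i$ has an effective noise scale $\nu_i>0$. The pairs $(U_i,\nu_i)$ are i.i.d., $\nu_i$ is independent of $U_i$, and
$$P(\nu_i\le t)\le Ct^\alpha L^2\quad\text{for all }t>0.\tag{11}$$

Put $y_i=\nu_i/a$, $r_{ij}=K|U_i-U_j|$ and $z_{ij}=\max(y_j,r_{ij})$. Call $j$ *precise* if $y_j\le1$, and *near* $i$ if $j\ne i$ and $r_{ij}\le2$. Define
$$Q_i=\prod_{j\text{ near }i,\ \text{precise}}\frac2{z_{ij}},\qquad R_i=\sum_{j\text{ near }i,\ \text{not precise}}y_j^{-2},$$
$$\gamma_i=\begin{cases}\rho\min\{y_i^{-1},\,Q_i(1+R_i)^{1/2}\},&i\text{ precise},\\ \rho/y_i,&\text{otherwise.}\end{cases}$$
Let $Z_1,\dots,Z_n$ be independent standard normal variables, independent of everything else.

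**Lemma 3.**

1. Whp the $(U_i,\nu_i)$ have the following property. If each $c_i(\theta)$ has supremum norm and Lipschitz constant at most $B_i$, then the conditional laws of
$$\big(\xi(U_i)+\nu_iZ_i\big)_{i\le n}\qquad\text{and}\qquad\big(\xi(U_i)+\nu_iZ_i+\delta c_i(\theta)\big)_{i\le n}$$
are within total variation distance $C(\sum_iB_i^2\gamma_i^2)^{1/2}$.
2. For $0<m<1+\alpha$, $E[Q_i^m(1+R_i)\mid U_i,\nu_i]\le C$. The same holds if one index is omitted from $Q_i$ and $R_i$.
3. For $0<m'<\alpha$, $E[y_i^{-2}1\{y_i>1\}]+E[y_i^{-m'}1\{y_i\le1\}]\le C\lambda K/n$.

*Proof.* Part 3 follows by integrating (11), since $\alpha<2$.

For part 2, condition on $(U_i,\nu_i)$. For $0<z\le2$, an index $j$ is precise and near $i$ with $z_{ij}\le z$ with probability at most $C\lambda z^{1+\alpha}/n$. Its factor in $Q_i^m$ therefore has mean at most $1+C\lambda/n$. Its term in $R_i$ has mean at most $C\lambda/n$, and is nonzero only when its factor is one. By independence over $j$, the expectation is at most $(1+C\lambda)e^{C\lambda}$.

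For part 1, work on the event that no interval of length $4/K$ contains more than $J$ precise points. Its complement has probability at most $CK(C\lambda)^{J+1}\to0$.

Write the first vector as $\Lambda x$, where $x=(\theta,Z)$ is standard normal and $\Lambda$ is linear. Let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^n$. We construct $H_i$ with
$$\Lambda H_i=\delta\mathbf e_i,\qquad\|H_i\|_2\le C\gamma_i.$$

One choice changes only $Z_i$ and has norm $\rho/y_i$. For precise $i$ there is a second choice. Let $l$ be the integer nearest to $KU_i$, and let $F$ be the set of precise $j$ near $i$ with $y_j<r_{ij}$. Put
$$\xi_i(u)=\delta\,\psi(Ku-l)\prod_{j\in F}\frac{u-U_j}{U_i-U_j}.$$
Since $|F|\le J$, this function has the form of $\xi$, with coefficients bounded by $C\rho\prod_{j\in F}r_{ij}^{-1}$. Use these coefficients as the $\theta$-part of $H_i$. Let its $Z_j$-part be $-\xi_i(U_j)/\nu_j$ for $j\ne i$, and let its $Z_i$-part be zero. Since $\xi_i(U_i)=\delta$, we have $\Lambda H_i=\delta\mathbf e_i$.

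The $Z_j$-part vanishes if $j\in F$ or $j$ is not near $i$. Otherwise its size is at most $C\rho\,y_j^{-1}\prod_{j'\in F}r_{ij'}^{-1}$. Now $r_{ij}=z_{ij}$ for $j\in F$, and $y_j=z_{ij}$ for the other precise $j$ near $i$. Hence $\|H_i\|_2^2\le C\rho^2Q_i^2(1+R_i)$. Take the shorter of the two choices.

Each coordinate is nonzero in at most $J+1$ of the $H_i$. So $H(x)=\sum_ic_i(\theta)H_i$ satisfies, almost everywhere,
$$\|H\|_2^2+\|\nabla H\|_F^2\le C\sum_iB_i^2\gamma_i^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. We may assume that the right side is at most $1/4$, since otherwise the claim is trivial. Then $x\mapsto x+H(x)$ is a bi-Lipschitz bijection.

By change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of the law of $x+H(x)$ from that of $x$ is
$$E\big[\tfrac12\|H\|_2^2+\operatorname{tr}\nabla H-\log\det(\mathrm{Id}+\nabla H)\big]\le E\big[\tfrac12\|H\|_2^2+\|\nabla H\|_F^2\big].$$
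The second vector in the lemma is $\Lambda(x+H(x))$. Pinsker's inequality completes the proof. ∎

We also use the following elementary fact: if $0<m\le2$ and $E\sum_i|w_i|^m\to0$, then $\sum_iw_i^2\to0$ in probability.

Let $z_\tau$ be the standard normal $\tau$th quantile, and let $\Phi_\tau$ be the distribution function of $Z-z_\tau$. The two hypotheses are indexed by $h\in\{0,1\}$, with index $U+h\delta X_2$.

**Case 1: $\alpha\le1/2$.** Use the base design, the link $u+\xi(u)$, and the errors $\sigma_i(Z_i-z_\tau)$. All assumptions hold. Apply Lemma 3 with $\nu_i=\sigma_i$, $\delta c_i=\delta X_{i2}+d_i$ and $B_i=2$.

Here $q<2$. By Lemma 3(3) and (10), the sum of $\gamma_i^2$ over the points that are not precise has mean at most $C\lambda K\rho^2\le C\lambda$.

For the precise points, write $q=m'+m$ with $0<m'<\alpha$ and $0<m<1+\alpha$. Then
$$\gamma_i^q\le\rho^qy_i^{-m'}Q_i^m(1+R_i).$$
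The sum of these terms has mean at most $C\lambda K\rho^q\le C\lambda$. Thus $\sum_i\gamma_i^2\to0$ in probability, which proves this case.

**Case 2: $1/2<\alpha\le1$.** Use the same design and link, and put $w=4\delta/p$. Mark observation $i$ with probability one if $\sigma_i\le w$, and with probability $w/(w+\sigma_i)$ otherwise. Let $\nu_i=\min(\sigma_i,w)$ for marked points and $\nu_i=\sigma_i$ for the rest. Set
$$Y_i=U_i+\xi(U_i)+\nu_i(Z_i-z_\tau)+h\,1\{i\text{ marked}\}\,\mu_{\sigma_i}(\delta X_{i2}+d_i).$$

For $|\Delta|\le2\delta$, define $\mu_\sigma(\Delta)=\Delta$ if $\sigma\le w$. If $\sigma>w$, define it by
$$\Phi_\tau\Big(\frac{\Delta-\mu_\sigma(\Delta)}w\Big)=\tau-\frac\sigma w\{\Phi_\tau(\Delta/\sigma)-\tau\}.\tag{12}$$
The right side is $(1/w)$-Lipschitz in $\Delta$ and lies within $p/2$ of $\tau$. Hence $\mu_\sigma$ is well defined and $C$-Lipschitz, with $\mu_\sigma(0)=0$.

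Equation (12) says that the two-component mixture has $\tau$th quantile $\Delta$. So the conditional quantile of $Y$ is the link evaluated at $U+h\delta X_2$, as required. Each component is displaced from this quantile by at most a constant times its own scale. This gives (4), which in turn gives the error conditions in A2 and B⁺.

A point is marked with probability at most $E\min(1,w/\sigma)\le Cw^\alpha L$. This is where $\alpha\le1$ is used. It follows that (11) holds, and that the expected number of marked points is at most $C\lambda K\rho^\alpha$. All marked points are precise.

Condition on the design and the marks, whose law is the same under both hypotheses. Apply Lemma 3 with $B_i=C\,1\{i\text{ marked}\}$. For $m=q-\alpha<1+\alpha\le2$,
$$E\sum_{i\text{ marked}}\gamma_i^m\le C\lambda K\rho^{\alpha+m}\le C\lambda\to0.$$
This proves Case 2.

**Case 3: $\alpha>1$ and $\kappa>1/2$.** We add a second random function to the link and let it also tilt the design.

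*Construction.* Let $\chi$ be smooth and supported in $[-1,1]$, with $\sum_l\chi^2(u-l)=1$. With new independent standard normal variables $\omega_l$, put
$$\zeta(u)=\sum_{|l|\le K+1}\omega_l\chi(Ku-l).$$
Let $w=\delta L$ and $\vartheta=1/(2L)$. Let $\Gamma$ be the increasing map that carries the standard normal law to the law of $Z+\vartheta T$, where $T$ is uniform on $[-1,1]$ and independent of $Z$. Define $W=w\,\Gamma\circ\zeta$.

We have $|\Gamma(z)-z|\le\vartheta$ and
$$\log\Gamma'(z)=\tfrac12\{\Gamma(z)^2-z^2\}-\log E\exp\{\vartheta T\,\Gamma(z)-\vartheta^2T^2/2\}.$$
So $\Gamma'$ is bounded on $|z|\le L$. Repeated differentiation shows that each higher derivative is $\preceq1$ there. Whp $\max|\omega_l|\le C\sqrt L$. Since $wK^s=\rho$ is at most a negative power of $n$, on this event
$$|W|\le C\delta L^{3/2},\qquad|W'|\le K^{1-s},\qquad W\in H(s,o(1)).$$

Call $i$ an *anchor* if $\sigma_i\le\delta L^2$. Modify the base design only at anchors: given $W$, $U$ and $X_3,\dots,X_d$, let $X_2$ have density on $[-1,1]$ proportional to
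$$\exp\{-\tfrac12(W(U)/w-\vartheta x_2)^2\}.\tag{13}$$
On the event above, this density lies between two positive constants. The design is the same under both hypotheses.

Under hypothesis $h$, the link is $g_h(u)=u+\xi(u)+(-1)^hW(u)$, which satisfies A1. Write
$$m_h=g_h(U+h\delta X_2),\qquad\bar m=U+\xi(U),$$
so that $|m_h-\bar m|\le C\delta L^{3/2}$. Generate $Y$ as follows.

- With probability $p/8$, the point is labelled *background* and $Y=m_h+Z-z_\tau$.
- Otherwise, at an anchor, $Y=m_h+\sigma(Z-z_\tau)$. We call such an anchor *active*.
- In the remaining case, $Y=\bar m+\sigma(B+Z/L)$. Here $Z$ is clipped to $[-L/2,L/2]$, and $B$ is an independent sign with $P(B=-1)=\tau$.

In the last case, $|m_h-\bar m|<\sigma/2$. So $Y-m_h$ has the sign of $B$ and has size at most $2\sigma$. Each component therefore puts mass exactly $\tau$ below $m_h$. The background component gives the error condition in A2. Also $P(|Y-m_h|>C\sigma\mid X)\le p/4$ for large $C$. Thus A1, A2 and B⁺ hold.

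*Reduction.* Remove the clipping of the $Z_i$, and replace $m_h$ by $\bar m$ at the background points. This changes each law of the sample by $o(1)$, because $n\delta^2L^3\to0$ when $\kappa>1/2$.

Given the design, the labels and the signs, and after subtracting known terms, the responses are now
$$\xi(U_i)+\nu_iZ_i+\mu_i^h .$$
Here $\nu_i$ is $1$, $\sigma_i$ or $\sigma_i/L$ in the three cases, so (11) holds. The shifts vanish except at active anchors, which are precise. There,
$$\mu_i^0=W(U_i),\qquad\mu_i^1=\delta X_{i2}+d_i-W(U_i+\delta X_{i2}).$$

Call an anchor *isolated* if no other anchor is near it. Define $\mu_i^*=\delta X_{i2}-W(U_i)$ at isolated active anchors, and $\mu_i^*=\mu_i^0$ elsewhere.

*The shifts $\mu^0$ and $\mu^*$ give the same law.* Condition on the $U_i$, the coordinates $X_{i3},\dots,X_{id}$, the labels and the signs. At an anchor, put $Z_i^*=W(U_i)/w-\vartheta X_{i2}$.

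The variable $W(U_i)/w$ has the law of $Z+\vartheta T$, and (13) is the conditional density of $T$ given this sum. Hence $Z_i^*$ is standard normal and independent of $X_{i2}$. An isolated anchor shares no coefficient $\omega_l$ with another anchor. The $Z_i^*$ at isolated anchors are therefore independent of each other, and jointly independent of the design, $\theta$, the $Z_j$ and the shifts at all other points.

At isolated active anchors,
$$\mu_i^0=\tfrac12\delta X_{i2}+wZ_i^*,\qquad\mu_i^*=\tfrac12\delta X_{i2}-wZ_i^*.$$
The claim follows from the symmetry of the normal law.

*The shifts $\mu^*$ and $\mu^1$ give close laws.* Now condition also on $\omega$ and the whole design. Apply Lemma 3 with $\delta c_i=\mu_i^1-\mu_i^*$. We may take $B_i=2K^{1-s}$ at isolated active anchors, $B_i=L^2$ at the other active anchors, and $B_i=0$ elsewhere.

Since $\alpha>1$, Lemma 3(2) applies with $m=2$. Using $s\ge3/2$,
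$$E\sum_{i\text{ isolated}}B_i^2\gamma_i^2\preceq K^{2-2s}\,n\delta^\alpha\rho^2\le\lambda K^{3-2s}\rho^{\alpha+2}\le\lambda .$$

For the other active anchors, take $m=q-2\alpha\in(0,1)$. Each such $i$ has an anchor $j$ near it. This $j$ contributes a factor of at most $2/r_{ij}$ to $Q_i$ and a term of at most one to $R_i$. Since $m<1$,
$$E\big[(2/r_{ij})^m1\{r_{ij}\le2\}\mid U_i\big]\le C/K.$$
Sum over ordered pairs $(i,j)$ and apply Lemma 3(2) to the remaining indices. This gives
$$E\sum_{i\text{ not isolated}}B_i^m\gamma_i^m\preceq\frac{n^2\delta^{2\alpha}\rho^m}{K}\le\lambda^2K\rho^q\le\lambda^2 .$$

By (10), $\lambda$ is at most a negative power of $n$, so it absorbs the logarithmic factors. Hence $\sum_iB_i^2\gamma_i^2\to0$ in probability. Lemma 3 and the triangle inequality complete Case 3 and the proof of Theorem 3. ∎
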